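# Chaos and exponentially many locally optimal treatments in a TB-HIV/AIDS coinfection model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the results of Silva and Torres on their eleven-compartment TB-HIV/AIDS model can be extended. For any prescribed positive values of the HIV and TB reproduction numbers, we construct constant admissible parameters for which the model has a Smale horseshoe with both diseases endemic. When the prescribed HIV reproduction number is below one, we also construct a fixed instance of their optimal treatment problem with the following property. For every large horizon $T$ there are at least $e^{cT}$ uniformly separated strong local minimizers, each of cost at least $cT$, while the global minimum is bounded independently of $T$. Both orders of growth are the largest possible. The parameters have widely separated time scales and are not fitted to data.

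*2020 MSC:* 92D30, 49K15, 37D45, 34E15.

*Keywords:* tuberculosis, HIV, coinfection, horseshoe, optimal control, local minimizers.

## 1. Introduction

Tuberculosis (TB) and infection with the human immunodeficiency virus (HIV) reinforce each other. HIV makes active TB much more likely, and TB is a leading cause of death among people living with HIV. Models of the joint epidemic are usually studied through their reproduction numbers and equilibria (see, e.g., [16, 18]).

Silva and Torres [21] proposed a model with eleven compartments and treatment for both diseases. They showed that its disease-free equilibrium is locally stable when the HIV and TB reproduction numbers, $\mathcal R_1$ and $\mathcal R_2$, are below one. They also computed Pontryagin extremals for a treatment problem, which was later studied with several objectives in [6]. They left optimality open and proposed to examine it through second order conditions and conjugate points.

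In related models, endemic equilibria can exist below the threshold [18]. Chaos has been proved in seasonally forced SIR models [2], even with a reproduction number below one [3], and has been observed numerically in models with several pathogens or strains (see, e.g., [1, 17]). We know of no earlier proof of chaos in a TB-HIV model with constant coefficients.

In epidemic control, uniqueness of extremals is usually proved only for short horizons [10], and local optimality has been checked numerically for a TB model [20]. A few competing solutions have been computed in lockdown and turnpike problems [4, 22]. In structured feedback design, the number of local minima can be exponential in the dimension (see [7]). Secondary minima are also known to proliferate in data assimilation for chaotic systems [15]. We know of no earlier epidemic control problem for which the number of local minimizers is proved to grow exponentially with the horizon.

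In this paper we prove two results for the unmodified model and cost functional of [21].

- Every pair of positive reproduction numbers is attained by admissible parameters for which the model has an endemic horseshoe (Theorem 4.2). Hence no condition on $\mathcal R_1$ and $\mathcal R_2$ alone makes all solutions approach equilibria or periodic orbits.
- Every such pair with $\mathcal R_1<1$ is attained by an instance of the treatment problem that has, for all large $T$, at least $e^{cT}$ strong local minimizers, each worse than the optimum by a factor of order $T$ (Theorem 5.1). Hence local optimality gives no approximation guarantee that is uniform in $T$.

Three ideas come from elsewhere. Finding the Michelson equation near a triple zero eigenvalue is a known route to chaos [8, 12]. Prescribing a symbol sequence by small controls goes back to [11]. Minimizing under itinerary constraints, and then showing that the constraints are inactive, is in the spirit of [14]. Our only computer-assisted input is a published theorem of Wilczak [24].

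Section 2 recalls the model. Section 3 treats two limiting sub-models, and Section 4 transfers their properties to the full model. The control problem is studied in Section 5, and Section 6 discusses the scope of the results.

## 2. Model formulation and basic properties

People without HIV are susceptible ($S$), or have latent, active or cured TB ($L_T,I_T,R$). People with HIV alone are pre-AIDS ($I_H$), have AIDS ($A$), or are under treatment ($C_H$). People with pre-AIDS HIV and latent, active or cured TB form the classes $L_{TH},I_{TH},R_H$, and $A_T$ counts those with AIDS and active TB. With $N$ the total population, put

$$
\lambda_T=\frac{\beta_1(I_T+I_{TH}+A_T)}N,\qquad
\lambda_H=\frac{\beta_2\,[I_H+I_{TH}+L_{TH}+R_H+\eta_CC_H+\eta_A(A+A_T)]}N .
$$

The model of [21], whose state we denote by $x$, is

$$
\begin{aligned}
\dot S&=\Lambda-(\lambda_T+\lambda_H+\mu)S,\\
\dot L_T&=\lambda_T(S+\beta_1'R)-(k_1+\tau_1+\mu)L_T,\\
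\dot I_T&=k_1L_T-(\tau_2+d_T+\mu+\delta\lambda_H)I_T,\\
\dot R&=\tau_1L_T+\tau_2I_T-(\beta_1'\lambda_T+\lambda_H+\mu)R,\\
\dot I_H&=\lambda_H(S+R)-(\rho_1+\phi+\psi\lambda_T+\mu)I_H+\alpha_1A+\omega_1C_H,\\
\dot A&=\rho_1I_H+\omega_2R_H-(\alpha_1+\mu+d_A)A,\\
\dot C_H&=\phi I_H+u_1\rho_2I_{TH}+r\tau_3L_{TH}-(\omega_1+\mu)C_H,\\
\dot L_{TH}&=\beta_2'\lambda_TR_H-(k_2+\tau_3+\mu)L_{TH},\\
\dot I_{TH}&=\delta\lambda_HI_T+\psi\lambda_TI_H+\alpha_2A_T+k_2L_{TH}-(\rho_2+\mu+d_T)I_{TH},\\
\dot R_H&=u_2\rho_2I_{TH}+(1-r)\tau_3L_{TH}-(\beta_2'\lambda_T+\omega_2+\mu)R_H,\\
\dot A_T&=(1-u_1-u_2)\rho_2I_{TH}-d_*A_T,
\end{aligned}\tag{1}
$$

where $d_*=\alpha_2+\mu+d_{TA}$. The controls $u_1$ and $u_2$ are the fractions treated for both diseases and for TB alone. They take values in

$$U=\{u_1\ge0,\ u_2\ge0,\ u_1+u_2\le0.95\}.$$

We call the parameters *admissible* if they are positive and satisfy the restrictions of [21]:

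$$\eta_A,\delta,\psi,\beta_2'\ge1,\qquad \eta_C,\beta_1',r\le1,\qquad k_2>k_1 .$$

The reproduction numbers of [21] are

$$
\mathcal R_1=w_H,\qquad \mathcal R_2=\frac{\beta_1k_1}{(k_1+\tau_1+\mu)(\tau_2+d_T+\mu)},
$$

where $(w_H,w_A,w_C)$ solves

$$
\begin{aligned}
(\rho_1+\phi+\mu)w_H&=\beta_2+\rho_1w_A+\phi w_C,\\
(\alpha_1+\mu+d_A)w_A&=\beta_2\eta_A+\alpha_1w_H,\\
(\omega_1+\mu)w_C&=\beta_2\eta_C+\omega_1w_H .
\end{aligned}\tag{2}
$$

They do not depend on $\Lambda$, $\rho_2$, $d_{TA}$ or $u$. Throughout, $r_1,r_2>0$ are their prescribed values.

### 2.1. Positivity of bounded solutions

The region $\Omega=\{x\in\mathbb R^{11}_+:N\le\Lambda/\mu\}$ is positively invariant under every control. The next lemma places in $\Omega$ the invariant sets that we obtain by perturbation.

**Lemma 2.1.** *Let the parameters be admissible and let $u\in U$ be constant, with $u_2>0$. A compact invariant set of (1) on which $N,\lambda_T,\lambda_H>0$ lies in $\Omega$, and all its points have positive components.*

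*Proof.* Along an orbit in this set, (1) reads $\dot x=\Lambda e_S+\mathcal M(t)x$. The matrix $\mathcal M$ has nonnegative off-diagonal entries and column sums at most $-\mu$. Its evolution operator $\mathcal E(t,t')$ is therefore nonnegative, with $\ell^1$ norm at most $e^{-\mu(t-t')}$. Boundedness gives

$$x(t)=\Lambda\int_{-\infty}^t\mathcal E(t,t')e_S\,dt'\in\Omega .$$

Every compartment is reached from $S$ through positive rates, so all components are positive. ∎

### 2.2. Transverse homoclinic orbits

By a *Smale cycle* we mean a hyperbolic periodic orbit $\gamma$ that has exactly one unstable Floquet multiplier and a transverse homoclinic orbit. Smale cycles persist under perturbations that are $C^1$-small on a suitable compact set. By the Birkhoff–Smale theorem [13], every neighborhood of $\gamma$ and its homoclinic orbit contains a *horseshoe*, that is, a hyperbolic suspension of the full shift on two symbols.

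**Lemma 2.2.** *Let $\gamma$ be a Smale cycle for the restriction of a flow to an invariant affine subspace, and let its multipliers normal to the subspace lie inside the unit circle. Then $\gamma$ is a Smale cycle of the whole flow, with the same unstable manifold. Vectors in the subspace that are transverse to the old stable manifold are transverse to the new one.*

*Proof.* The monodromy matrix is block triangular, which gives hyperbolicity and the claim on $W^u(\gamma)$. A vector at a point of $W^s(\gamma)$ is tangent to $W^s(\gamma)$ exactly when it stays bounded under the forward linearized flow. This criterion is the same in the subspace and in the whole space. ∎

## 3. Analysis of two limiting sub-models

### 3.1. A third order equation

**Theorem 3.1** (Wilczak [24]). *There is $c>0$ for which the Michelson equation $Y'''+Y'+Y^2/2=c^2$ has a homoclinic orbit to each of its equilibria $Y=\pm\sqrt2\,c$.*

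Fix such a $c$ and put $a=\sqrt2\,c$. The substitution $Y=-a-2y$ gives the case $\nu=0$ of

$$y'''+y'-ay=y^2+2\nu yy'.\tag{3}$$

The eigenvalues at the origin are $\lambda>0$ and $-\lambda/2\pm i\omega$, where $\lambda^3+\lambda=a$ and $\omega^2=1+3\lambda^2/4$.

**Lemma 3.2.** *For all small $\nu\ge0$:*

*(a) equation (3) has a Smale cycle whose unstable manifold meets $W^s(0)$ transversally;*

*(b) on one branch of $W^u(0)$, the function $y$ is positive and unbounded.*

*Proof.* (a) The property is open, so take $\nu=0$. The origin is a saddle-focus with a homoclinic loop and saddle index $1/2<1$. Shilnikov's theorem [19, 23] then gives horseshoes near the loop. We recall their construction, because it also gives the required intersection.

In $C^1$ linearizing coordinates there is a section $(\theta,z)$ on which $W^s_{\rm loc}(0)=\{z=0\}$. For $z>0$ the return map is

$$(\theta,z)\mapsto H(z^{1/2}e^{i\varphi}),\qquad \varphi=\theta-(\omega/\lambda)\ln z+\varphi_0,$$

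where $H$ is a local $C^1$ diffeomorphism with $H(0)=0$. Choose $\varphi_0$ so that the $z$-component of $DH(0)$ is a multiple of the imaginary part.

On the strip $|\varphi-j\pi|\le\pi/4$, the coordinate $z$ is comparable with a number $z_j\to0$. Take $j$ large and a curve crossing this strip with $|d\theta/d\varphi|$ small. The $z$-component of its image runs, with nonzero derivative, between values of opposite signs and of order $z_j^{1/2}\gg z_j$. Two consecutive strips form Shilnikov's horseshoe. The unstable manifold of either fixed point contains such a curve, and the image of that curve cuts $z=0$ transversally.

(b) The solution of the linearized equation with initial data $(0,0,1)$ is

$$G(t)=\frac{e^{\lambda t}-e^{-\lambda t/2}\left(\cos\omega t+\frac{3\lambda}{2\omega}\sin\omega t\right)}{1+3\lambda^2}.$$

It is positive for $t>0$, because the expression in parentheses is at most $1+3\lambda t/2<e^{3\lambda t/2}$. The ratio $G'/G$ tends to $+\infty$ at $0$ and to $\lambda$ at infinity. Hence $G+\nu G'>0$ on $(0,\infty)$ for small $\nu$. On one branch of $W^u(0)$, variation of constants and an integration by parts give

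$$y(t)=e^{\lambda t}+\int_{-\infty}^t(G+\nu G')(t-t')\,y(t')^2\,dt'\ \ge\ e^{\lambda t}.$$

Since (3) is linear in $y'$ and $y''$, the solution continues as long as $y$ is bounded. So $y$ is unbounded. ∎

From now on, $\nu>0$ is fixed so that Lemma 3.2 holds.

### 3.2. A reduced coinfection model

In Section 4 we obtain the following system as a limit of (1), with $X=I_{TH}$, $Z=L_T+C_H$ and $N=R+X+Z$:

$$\dot R=\Lambda_0-B-\mu R,\qquad \dot X=X\Big(\frac{bh}N-1\Big),\qquad \dot Z=fh-\mu(Z-\ell).\tag{4}$$

Here $B$ is the HIV incidence, and $h$ is the flow out of $I_H$ towards AIDS or treatment. They are determined by

$$B=\frac RN(\beta X+r_1h)=\Big(1+\frac{bX}N\Big)h,\qquad\text{so that}\qquad h=\frac{\beta RX}{N+bX-r_1R}.\tag{5}$$

We work where $R,X,Z>0$ and $\hat N:=N+bX>r_1R$. Differentiation gives

$$
\frac{RB_R}B=1-\frac RN+\frac{r_1R(\hat N-R)}{\hat N(\hat N-r_1R)},\qquad
\frac{XB_X}B=1-\frac XN-\frac{r_1R(1+b)X}{\hat N(\hat N-r_1R)} .
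$$

Thus $B_R>0$. If $r_1\le1$, then $\hat N-r_1R\ge(1+b)X$, so also $XB_X/B\ge Z/N>0$.

#### 3.2.1. A degenerate endemic equilibrium

Fix $0<s<\min\{1,1/r_1\}$ and write $\bar s=1-s$. For $v,g>0$, put

$$m=1+v-r_1s,\quad b=\frac1g,\quad \beta=\frac m{vs},\quad \Lambda_0=(1+v)g+\mu s,\quad Z^*=\bar s-vg .$$

At $E=(s,vg,Z^*)$ we have $N=1$, $h=g$ and $\dot R=\dot X=0$.

Freeze $Z$ and take $\mu=0$. In the coordinates $(N,X)$ we have $\dot N=\Lambda_0-h-X$, and the Jacobian at $E$ is

$$
\begin{pmatrix}-h_N&-h_X-1\\ v(h_N-g)&vh_X\end{pmatrix},\qquad
h_N=\frac{g(v+\bar s)}{sm},\quad h_X=\frac1v-\frac{s+g(1+v)}{sm}.
$$

Its determinant is $(1+v)g\Delta_1/(sm)$ and its trace is $-(\Delta_1+\Delta_2)/(sm)$, where

$$\Delta_1=v(g+\bar s)-s(1-r_1s),\qquad \Delta_2=(v^2+v+\bar s)g-\bar sv .$$

The equation $\Delta_2=0$ gives $g=\bar sv/(v^2+v+\bar s)$. Then $(1+v)g<\bar s$, so $Z^*>0$. Along this curve $v(g+\bar s)$ takes every positive value, so $\Delta_1=0$ for some $v>0$. At that point

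$$\det\frac{\partial(\Delta_1,\Delta_2)}{\partial(v,g)}=g\bar s+(\bar s-g)v^2+\bar s(2v+\bar s)>0 .$$

By the implicit function theorem, we can choose $v$ and $g$ as smooth functions of small $\mu$ so that the Jacobian of the frozen system at $E$ satisfies

$$\operatorname{trace}=\mu,\qquad \det=(1+\nu^2)\mu^2 .\tag{6}$$

**Remark 1.** For $r_1=3/5$ and $\mu=0$, one can take $s=v=1/2$ and $g=1/5$. Then $b=5$, $\beta=24/5$, $\Lambda_0=3/10$ and $E=(1/2,1/10,2/5)$. The Jacobian in $(R,X)$ has rows $(-2/5,-12/5)$ and $(1/15,2/5)$.

Wherever $B_X>0$, we may replace the coordinate $X$ by $P=\dot R$. Then

$$\ddot R=\Phi(R,P,Z)-B_Z\dot Z,\qquad \Phi=-(B_R+\mu)P+bXB_X\Big(g-\frac hN\Big).\tag{7}$$

By (6), at $E$ we have $\Phi=0$, $\Phi_R=-(1+\nu^2)\mu^2$ and $\Phi_P=\mu$.

**Lemma 3.3.** *Let $\mu=0$. Then $B_X(E)>0$, and the numbers*

$$c_1=\tfrac12\Phi_{RR}(E),\qquad c_2=\Phi_Z(E),\qquad c_3=h_R(E),$$

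*computed in the coordinates $(R,P,Z)$, are positive. If $r_1\le1$, then $\Phi(R,0,Z^*)>0$ for all $R>s$.*

*Proof.* A null vector of the frozen Jacobian satisfies $dh=-dX=g\,dN$. Normalize it by $dN=1$, so that $dR=1+g$. Since $dB=0$ on this vector, $gB_X=(1+g)B_R>0$. The vector is tangent to the curve $\{P=0,\ Z=Z^*\}$, so $c_3=g/(1+g)$.

Put $\xi=X/N$ and $\chi=h/N$. On $P=0$ we have $N\chi(1+b\xi)=\Lambda_0$, and (5) becomes

$$\Psi(\xi,\chi,Z):=\Big(1-\xi-\frac{Z\chi(1+b\xi)}{\Lambda_0}\Big)\Big(\frac{\beta\xi}\chi+r_1\Big)-(1+b\xi)=0 .$$

The first factor equals $R/N$. Wherever it is positive, $\Psi_\chi<0$ and $\Psi_Z<0$.

The function $\Psi(\cdot,g,Z^*)$ is a quadratic polynomial with negative leading coefficient, and it vanishes at $vg$. On the null vector $d\chi=0$ and $d\xi=-g(1+v)\ne0$, so this root is double. Therefore

$$\Psi(\xi,g,Z^*)=-c'(\xi-vg)^2,\qquad c'>0 .$$

Solving $\Psi=0$ for $\chi$ near $E$, we find that $g-\chi$ has zero first and positive second derivative in $R$, and positive derivative in $Z$. By (7), $c_1>0$ and $c_2>0$.

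Now let $r_1\le1$ and $R>s$. Since $B$ vanishes at $X=0$ and increases in $R$ and $X$, there is a unique $X\in(0,vg)$ with $P=0$ at $Z=Z^*$. If $\chi\ge g$ there, then

$$0=\Psi(\xi,\chi,Z^*)\le\Psi(\xi,g,Z^*)\le0 .$$

This forces $\chi=g$ and $\xi=vg$, hence $R=s$, a contradiction. So $\chi<g$ and $\Phi>0$. ∎

#### 3.2.2. Existence of a horseshoe

Choose the remaining parameters of (4) as

$$\kappa=\frac{1+\nu^2+a\nu^3}{c_2c_3},\qquad f=\kappa\mu^3,\qquad \ell=Z^*-\kappa\mu^2g .$$

Then $E$ is an equilibrium of (4), and

$$\dot Z=\kappa\mu^3(h-g)-\mu(Z-Z^*).\tag{8}$$

**Proposition 3.4.** *For small $\mu>0$, system (4) has a Smale cycle $\gamma$ such that $W^u(\gamma)$ meets $W^s(E)$ transversally. The vector $\partial_Z$, taken with $R$ and $X$ fixed, is transverse to $W^s(\gamma)$ at some point of $\gamma$.*

*Proof.* Use the time $\mu t$ and set

$$R-s=\frac{\mu^2y_1}{c_1},\qquad P=\frac{\mu^3y_2}{c_1},\qquad Z-Z^*=\frac{\mu^4y_3}{c_1c_2}.$$

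Up to terms that are $O(\mu)$ in $C^1$ on compact sets, (7) and (8) become

$$
y_1'=y_2,\qquad y_2'=-(1+\nu^2)y_1+y_2+y_3+y_1^2,\qquad y_3'=(1+\nu^2+a\nu^3)y_1-y_3 .\tag{9}
$$

Eliminating $y_2$ and $y_3$ gives

$$y_1'''+\nu^2y_1'-a\nu^3y_1=y_1^2+2y_1y_1'.$$

The substitution $y_1(t)=\nu^3y(\nu t)$ turns this into (3). The first claim follows from Lemma 3.2(a) and persistence.

Along the Smale cycle of (9), the tangent planes of the stable manifold are annihilated by a nonzero solution $p$ of the adjoint equation. It satisfies $p_3'=p_3-p_2$ and $p_2'=-p_1-p_2$, so $p_3\not\equiv0$. In the scaled coordinates, $\partial_Z$ is a multiple of $(0,O(\mu),1)$. This proves the second claim. ∎

#### 3.2.3. Escape from the endemic region

**Lemma 3.5.** *Let $r_1\le1$ and $\bar R>s$. For small $\mu>0$, the manifold $W^u(\gamma)$ contains a point with $R>\bar R$ and $X<1$.*

*Proof.* By Proposition 3.4 and the inclination lemma, $W^u(\gamma)$ accumulates on all of $W^u(E)$. It is enough to find such a point on $W^u(E)$.

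Write $D=R-s$ and consider the compact set

$$s-\epsilon_0\le R\le\bar R+1,\qquad 0\le X\le1,\qquad |Z-Z^*|\le\epsilon_0 .$$

For fixed small $\epsilon_0$ and all small $\mu$, the derivative $B_X$ has a positive lower bound on this set. Moreover $P>0$ on $X=0$, and $P<0$ on $X=1$. Together with Taylor's formula and Lemma 3.3, this gives constants $c,K>0$, independent of $\mu$, such that

$$|h-g|\le K(|D|+|P|+|Z-Z^*|),\tag{10}$$

$$\Phi(R,0,Z)\ge cD^2-K\mu^2D-K|Z-Z^*|\qquad(D\ge0).\tag{11}$$

Fix a large number $y_0\ge1$. Below, $K$ may increase but does not depend on $y_0$. By Lemma 3.2(b) and the convergence to (9), for small $\mu$ one branch of $W^u(E)$ has a time $t_0$ such that $D(t_0)=y_0\mu^2$ and

$$|D(t)|\le D(t_0),\qquad |P(t)|+|Z(t)-Z^*|\le\mu^2\qquad(t\le t_0).$$

Let $t_1\in[t_0,\infty]$ be the first time at which $P=0$, or $R=\bar R+1$, or $|Z-Z^*|=\epsilon_0$. Between $t_0$ and $t_1$ we have $P\ge0$. Hence $X<1$, $D$ increases, and $\int_{t_0}^t|P|\le D(t)$. By (8),

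$$Z(t)-Z^*=\kappa\mu^3\int_{-\infty}^te^{-\mu(t-t')}(h-g)\,dt'.$$

Let $\bar Z(t)$ be the supremum of $|Z-Z^*|$ up to time $t$. Inserting (10) gives $\bar Z(t)\le K\mu^2(D(t)+\bar Z(t))$, and so

$$|Z(t)-Z^*|\le K\mu^2D(t)\qquad(t_0\le t\le t_1).\tag{12}$$

In particular, $|Z-Z^*|$ does not reach $\epsilon_0$.

At any point where $P=0$, $D\ge y_0\mu^2$ and (12) holds, formulas (7), (8), (10) and (11) give

$$\ddot R\ge D(cD-K\mu^2)>0,$$

provided $y_0>K/c$. This excludes $P(t_1)=0$, because $R$ attains its maximum over $(-\infty,t_1]$ at $t_1$. It also excludes $t_1=\infty$, because then $R$ would converge and $P=\ddot R=0$ on the limit set. Hence $R(t_1)=\bar R+1$. ∎

## 4. Analysis of the full model

Fix any admissible values of $\delta,\psi,\beta_2',\alpha_1,\alpha_2,\tau_2,\tau_3,k_2,\omega_2,r$. The other parameters depend on four quantities, chosen in this order: $\mu$ small, $\varepsilon$ small, $d_{TA}$ large, and $\rho_2$ small.

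If $r_1<1$, put

$$\theta=\frac{1-r_1}4,\qquad \xi_0=\frac{\theta}{\beta\max\{b,\delta\}},\qquad\text{and fix}\quad \bar N>1+\frac{2\beta\delta}\theta+\frac3{\xi_0}.\tag{13}$$

Since $b$ and $\beta$ converge as $\mu\to0$, the number $\bar N$ can be taken independent of small $\mu$.

Fix $\mu\in(0,1)$ so small that Proposition 3.4 holds, $f<1$, $\ell>0$ and $\Lambda_0+\mu\ell<2$. If $r_1<1$, require also that $2\mu\bar N\le\Lambda_0$ and that Lemma 3.5 holds with $\bar R=\bar N$. Set

$$
\begin{gathered}
d_T=1-\mu,\qquad \tau_1=\frac{\Lambda_0}\ell,\qquad \Lambda=\Lambda_0+\mu\ell,\qquad \beta_2=\beta,\qquad \beta_1=\frac b{\psi\varepsilon},\\
\rho_1=\frac{1-f}\varepsilon,\qquad \phi=\frac f\varepsilon,\qquad d_A=\frac1\varepsilon,\qquad \eta_C=\varepsilon,\qquad \omega_1=\beta_1'=\varepsilon^2 .
\end{gathered}\tag{14}
$$

Determine $k_1$ by $\mathcal R_2=r_2$. Determine $w_C$, $w_A$ and $\eta_A$ from (2) with $w_H=r_1$. Then

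$$k_1,\ w_C=O(\varepsilon),\qquad w_A,\ \varepsilon\beta\eta_A=\frac{r_1}{1-f}+O(\varepsilon),$$

and these four quantities are smooth at $\varepsilon=0$. For small $\varepsilon>0$ and any $d_{TA},\rho_2>0$, the parameters are admissible and $(\mathcal R_1,\mathcal R_2)=(r_1,r_2)$.

### 4.1. Chaos for all reproduction numbers

Let $F$ be the vector field (1) with $\rho_2=0$. It does not depend on the control.

**Proposition 4.1.** *For small $\varepsilon$ and large $d_{TA}$, the field $F$ has a Smale cycle $\gamma$ with the following properties.*

*(a) The functions $N,I_{TH},\lambda_T,\lambda_H$ are positive on $\gamma$ and on its transverse homoclinic orbit.*

*(b) The vector $e_{C_H}-e_{A_T}$ is transverse to $W^s(\gamma)$ at some point of $\gamma$.*

*(c) If $r_1<1$, then $W^u(\gamma)$ contains a point at which $R>\bar N$, $I_{TH}<1$, $L_T=\ell+O(\varepsilon)$, $C_H=O(1)$, the components $S,I_T,I_H,A$ are $O(\varepsilon)$, and $L_{TH}=R_H=A_T=0$.*

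*Proof.* The subspace $L_{TH}=R_H=A_T=0$ is invariant under $F$. On it, put

$$S=\varepsilon\tilde S,\qquad I_H=\varepsilon h,\qquad A=\varepsilon(1-f)\tilde A,\qquad \xi=\frac{I_T+I_{TH}}N .$$

Up to smooth terms of order $\varepsilon$, we have $N=L_T+I_T+R+C_H+I_{TH}$, $\lambda_H=(\beta I_{TH}+r_1\tilde A)/N$, and

$$
\varepsilon\dot{\tilde S}=\Lambda-b\xi\tilde S/\psi,\qquad
\varepsilon\dot h=\lambda_HR-(1+b\xi)h,\qquad
\varepsilon\dot{\tilde A}=h-\tilde A .
$$

This fast system is affine in $(\tilde S,h,\tilde A)$. Its matrix is Hurwitz when $\xi>0$ and $r_1R/N<1+b\xi$. On its manifold of equilibria, the slow system is

$$
\begin{gathered}
\dot L_T=\Lambda-(\tau_1+\mu)L_T,\qquad \dot I_T=-(\tau_2+1+\delta\lambda_H)I_T,\qquad \dot C_H=fh-\mu C_H,\\
\dot R=\tau_1L_T+\tau_2I_T-(\lambda_H+\mu)R,\qquad \dot I_{TH}=\delta\lambda_HI_T+b\xi h-I_{TH}.
\end{gathered}
$$

The subspace $\{L_T=\ell,\ I_T=0\}$ is invariant and normally contracting. On it the slow system is (4), with $Z=\ell+C_H$, and the Hurwitz condition holds throughout the domain of (4). By Proposition 3.4 and Lemma 2.2, the slow system has a Smale cycle, and $e_{C_H}$ is transverse to its stable manifold somewhere on the cycle.

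By Fenichel's theorem [9], compact parts of the manifold of equilibria perturb to attracting, locally invariant manifolds. The flow on them is $O(\varepsilon)$-close in $C^1$ to the slow flow, and their stable fibres are $C^1$-close to the fast coordinate planes. Hence the Smale cycle, the transversality of $e_{C_H}$, and the point given by Lemma 3.5 persist in the eight-dimensional subsystem. This gives (a) and (c).

Along $\gamma$, the variational equation for $(L_{TH},R_H,A_T)$ has nonnegative off-diagonal entries and column sums at most $-\mu$. It is therefore contracting, and Lemma 2.2 applies again.

For (b), let $p(t)$ be the adjoint solution along $\gamma$ that annihilates the tangent spaces of $W^s(\gamma)$. It decays as $t\to+\infty$. Its components in the eight-dimensional subsystem can be normalized independently of $d_{TA}$, and $p_{C_H}\not\equiv0$. Since $R_H=0$ on $\gamma$, we have $\dot p_{A_T}=d_*p_{A_T}-n(t)$, where $n$ involves only those eight components and does not depend on $d_{TA}$. Thus

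$$p_{A_T}(t)=\int_t^\infty e^{-d_*(t'-t)}n(t')\,dt'=O(1/d_{TA}),$$

and $p_{C_H}-p_{A_T}\not\equiv0$ for large $d_{TA}$. ∎

**Theorem 4.2.** *For all $r_1,r_2>0$ there are admissible parameters with $\mathcal R_1=r_1$, $\mathcal R_2=r_2$ and $d_T<d_A<d_{TA}$ such that the following holds. For every constant $u\in U$ with $u_2>0$, system (1) has a horseshoe in $\Omega$ on which all eleven compartments are positive. The horseshoe persists under small admissible changes of the parameters.*

*Proof.* Near $\gamma$ and its homoclinic orbit, (1) is $O(\rho_2)$-close to $F$ in $C^1$, uniformly in $u\in U$. So the Smale cycle persists for small $\rho_2>0$, and the Birkhoff–Smale theorem gives a horseshoe. Proposition 4.1(a) and Lemma 2.1 give positivity. The same argument applies to nearby parameters. ∎

### 4.2. A region where HIV is eliminated

Let $r_1<1$. For a large constant $M\ge\beta$, put

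$$
\begin{gathered}
Y=L_{TH}+R_H+A_T,\qquad N_0=S+L_T+I_T+R,\\
V=(r_1+\theta)I_H+w_AA+w_CC_H+\beta I_{TH}+MY,\\
\mathcal T=\{V<2\beta,\ I_T<\Lambda/2,\ N_0>\bar N\}.
\end{gathered}
$$

By Proposition 4.1(c), $W^u(\gamma)$ meets the open set $\mathcal T$ when $\varepsilon$ is small, whatever the value of $M$.

**Lemma 4.3.** *For small $\varepsilon$ there is $M$ such that, for all small $\rho_2$ and every control, solutions starting in $\mathcal T\cap\Omega$ satisfy*

$$\beta\int_0^\infty I_{TH}\,dt\le\int_0^\infty N\lambda_H\,dt\le\frac{2\beta}\theta .$$

*Proof.* Put $\mathcal W=N\lambda_H$ and $\xi=(I_T+I_{TH}+A_T)/N$. From (2), (14) and the inequality $\dot Y\le\rho_2I_{TH}-\mu Y$, we get

$$
\begin{aligned}
\dot V\le{}&(r_1+\theta+\beta\delta\xi-1)\mathcal W+\frac{\beta b\xi-\theta}\varepsilon I_H+\theta(\alpha_1A+\omega_1C_H)\\
&+(w_C+M)\rho_2I_{TH}+(K_\varepsilon-M\mu)Y,
\end{aligned}
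$$

where $K_\varepsilon$ depends on neither $M$ nor $\rho_2$. For small $\varepsilon$ we have $\alpha_1A+\omega_1C_H\le\mathcal W/2$. Take $M\ge K_\varepsilon/\mu$, and then $\rho_2$ so small that $(w_C+M)\rho_2\le\theta\beta/2$. It follows that

$$\dot V\le-\theta\mathcal W\qquad\text{whenever }\xi\le\xi_0 .$$

For small $\varepsilon$, the inequality $\dot I_T\le k_1\Lambda/\mu-I_T$ keeps $I_T<\Lambda/2<1$. Hence

$$\dot N_0\ge\Lambda/2-\mu N_0-\delta\mathcal W\ge-\mu(N_0-\bar N)-\delta\mathcal W .$$

Initially $\xi<3/\bar N<\xi_0$. As long as $\xi\le\xi_0$, we have $V<2\beta$ and $\int\mathcal W\le2\beta/\theta$. By (13), these bounds give

$$I_T+I_{TH}+A_T<3,\qquad N\ge N_0\ge\bar N-\frac{2\beta\delta}\theta>\frac3{\xi_0}.$$

So $\xi$ never reaches $\xi_0$, and the bound on $\int\mathcal W$ holds for all time. ∎

## 5. Optimal control problem

The problem posed in [21] is to minimize

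$$J(u)=\int_0^T\Big[A_T+\frac{W_1}2u_1^2+\frac{W_2}2u_2^2\Big]dt\tag{15}$$

over measurable $u:[0,T]\to U$, subject to (1) with a given initial state. Let $x_u$ be the trajectory of $u$, and put

$$d(u,u')=\max_{0\le t\le T}|x_u(t)-x_{u'}(t)| .$$

We call $u^*$ a *$\varrho$-local minimizer* if $J(u^*)\le J(u)$ whenever $d(u,u^*)\le\varrho$. Such a control is a strong local minimizer. It therefore satisfies the Pontryagin maximum principle and every other necessary condition for strong local optimality.

**Theorem 5.1.** *Let $0<r_1<1$, $r_2>0$ and $W_1,W_2>0$. There are admissible parameters with $\mathcal R_1=r_1$ and $\mathcal R_2=r_2$, a positive initial state in $\Omega$, and constants $c,C,\varrho,T_0>0$ such that, for every $T\ge T_0$:*

*(a) $\min J\le C$;*

*(b) there are at least $e^{cT}$ $\varrho$-local minimizers, at pairwise distances greater than $\varrho$, each with $J\ge cT$.*

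**Remark 2.** Neither order can be improved for any fixed instance with positive initial state. The trajectories are bounded and uniformly Lipschitz. Sampling them on a fixed grid in time and space shows that a $\varrho$-separated family has at most $e^{O(T)}$ members. Also, every control has $J=O(T)$, while $\min J$ is bounded away from zero for $T\ge1$. So the ratio to the optimum is always $O(T)$.

We use the parameters of Section 4 and rescale the population in Section 5.3. Until $\rho_2$ is fixed, constants denoted by $K$ or $K_i$ do not depend on small $\rho_2$, on $T$, or on the control.

### 5.1. Itineraries of controlled trajectories

**Lemma 5.2.** *There is a section $\Sigma$ of $\gamma$ with coordinates $\zeta=(\zeta^u,\zeta^s)\in\mathbb R\times\mathbb R^9$ and the following structure. The box $Q=\{|\zeta^u|\le1,\ |\zeta^s|\le1\}$ contains disjoint closed strips $Q_0,Q_1\subset\{|\zeta^u|<1\}$. Each strip is bounded by two graphs over the ball $|\zeta^s|\le1$, called its sides. Following $F$ for smooth times $\sigma_i>0$ defines maps $\Pi_i$ from neighborhoods of $Q_i$ to $\Sigma$, and:*

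*(H1) $\Pi_i(Q_i)\subset\{|\zeta^s|\le1/2\}$. One side of $Q_i$ is mapped into $\zeta^u=-2$ and the other into $\zeta^u=2$.*

*(H2) If two points of $Q_i$ differ by $\Delta$ and their images differ by $\bar\Delta$, then*

$$\max\{|\Delta^u|,|\bar\Delta^s|\}\le\tfrac14\max\{|\Delta^s|,|\bar\Delta^u|\}.$$

*(H3) Strictly between its sides, $Q_i$ contains a graph $\Gamma_i\subset W^s(\gamma)$. Here $\Gamma_0=Q\cap\{\zeta^u=0\}$, and $\Pi_0$ preserves the sign of $\zeta^u$.*

*(H4) Between $Q_0$ and $Q_1$ there is a disc $\Gamma_e=Q\cap\{\zeta^u=c_e\}$ that the flow of $F$ carries into $\mathcal T$ at some fixed time.*

*Moreover, $I_{TH}\ge2c_0>0$ on the orbit segments defining $\Pi_i$ and on the forward orbits of $\Gamma_0\cup\Gamma_1$.*

*Proof.* This is the Birkhoff–Smale construction [13], with one addition. Let $\Pi$ be the Poincaré map of $\gamma$. Straighten its local invariant manifolds, and let $(c_h,0)$ be a transverse homoclinic point with $0<c_h<1$.

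The segment from the origin to this point contains further transverse homoclinic points. By the inclination lemma, its forward orbit accumulates on all of $W^u(\gamma)$. It therefore contains a point $(c_e,0)$, with $0<c_e<c_h$, whose orbit enters $\mathcal T$.

Restrict $\zeta^s$ to a small ball and rescale that ball to radius one. Then all of $\Gamma_e$ enters $\mathcal T$, and the piece $\Gamma_1$ of $W^s(\gamma)$ through $(c_h,0)$ is a graph of arbitrarily small slope.

Let $\Pi_0=\Pi^{2j}$, and let $\Pi_1$ be the passage along the homoclinic orbit followed by $\Pi^{2j}$. Let $Q_i$ be the strip around $\Gamma_i$ that is mapped into $|\zeta^u|\le2$. Write $\bar\zeta=\Pi_i(\zeta)$. On $Q_i$, the pair $(\zeta^u,\bar\zeta^s)$ is a function of $(\zeta^s,\bar\zeta^u)$. By the inclination lemma, as $j\to\infty$ its first component tends in $C^1$ to the function whose graph is $\Gamma_i$, and its second tends in $C^1$ to zero. A large $j$ gives (H1)–(H3).

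The last assertion follows from Proposition 4.1(a), if the section and the ball are small. ∎

System (1) has the form

$$\dot x=F(x)+\rho_2I_{TH}\big[e_{A_T}-e_{I_{TH}}+u_1(e_{C_H}-e_{A_T})+u_2(e_{R_H}-e_{A_T})\big].\tag{16}$$

On bounded time intervals, its solutions differ from those of $F$ by $O(\rho_2)$ in the Lipschitz norm with respect to time and initial point. This bound is uniform in the control. So the trajectory from $\zeta\in Q_i$ has a unique crossing of $\Sigma$ at a time $\sigma_i(\zeta,u)$ near $\sigma_i(\zeta)$. Call the crossing point $\Pi_i(\zeta,u)$.

The maps $\sigma_i(\cdot,u)$ and $\Pi_i(\cdot,u)$ are within $K_0\rho_2$ of $\sigma_i$ and $\Pi_i$, in both supremum and Lipschitz norms. For small $\rho_2$, the map $\Pi_i(\cdot,u)$ thus satisfies (H2) with $\frac12$ in place of $\frac14$. It sends $Q_i$ into $|\zeta^s|<3/4$, and it sends the two sides into $\zeta^u<-3/2$ and $\zeta^u>3/2$.

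### 5.2. Steering along a prescribed itinerary

Let $\bar u=(1/4,1/4)$. Let $x_0\in\Sigma$ be the point on the periodic orbit that continues $\gamma$ under the constant control $\bar u$. By Lemma 2.1, $x_0$ is positive and lies in $\Omega$.

Let $T_\gamma$ be the period of $\gamma$ and $m_\gamma$ its unstable multiplier. Normalize the adjoint solution $p$ of Proposition 4.1 so that $p(0)$ restricts to $d\zeta^u$ on $\Sigma$. For $\vartheta\in[-1,1]$, let $u^\vartheta$ be $\bar u$ with

$$\tfrac\vartheta4\operatorname{sign}(p_{C_H}-p_{A_T})$$

added to its first component on $[0,T_\gamma]$. This control takes values in $U$.

Fix an even integer $k$. For any control, let $\zeta_0$ be the point where the trajectory from $x_0$ crosses $\Sigma$ at the time $t_0$ near $kT_\gamma$. For $u^\vartheta$, variation of constants in (16) gives

$$\zeta_0^u=x_0^u+\frac{\vartheta\rho_2\,m_\gamma^k}4\int_0^{T_\gamma}I_{TH}\,|p_{C_H}-p_{A_T}|\,dt+O_k(\rho_2^2),$$

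with the integral taken along $\gamma$. The integral is positive by Proposition 4.1(b), and $x_0^u=O(\rho_2)$ does not depend on $k$. We choose $k$ so large that, for small $\rho_2$,

$$\pm\zeta_0^u\ge K_0\rho_2\qquad\text{when }\vartheta=\pm1 .\tag{17}$$

For every control, $\zeta_0=O(\rho_2)$.

Let $n_0$ be the least positive integer with $2^{n_0}K_0\rho_2\ge1$. A *word* is a sequence $(i_0,\dots,i_{n-1})\in\{0,1\}^n$ that begins with $n_0$ zeros. Let $Q^*$ be the closed part of $Q$ between $\Gamma_0$ and $\Gamma_1$. A control $u$, extended by zero after $T$, *follows* the word if the recursion

$$\zeta_{j+1}=\Pi_{i_j}(\zeta_j,u(t_j+\cdot)),\qquad t_{j+1}=t_j+\sigma_{i_j}(\zeta_j,u(t_j+\cdot))$$

gives $\zeta_j\in Q_{i_j}$ for $j<n$, and $\zeta_n\in Q^*$. Since the strips are disjoint, a control follows at most one word of each length.

**Lemma 5.3.** *For every word and all controls $v_0,\dots,v_{n-1}$, there is $\vartheta$ with the following property. Starting from the point $\zeta_0$ produced by $u^\vartheta$, the recursion $\zeta_{j+1}=\Pi_{i_j}(\zeta_j,v_j)$ gives $\zeta_j\in Q_{i_j}$ for $j<n$, and $\zeta_n\in\Gamma_e$.*

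*Proof.* Say that a path in $Q$ has *width* $l$ if it joins $\{\zeta^u\le-l\}$ to $\{\zeta^u\ge l\}$. By (17), the path $\vartheta\mapsto\zeta_0$ has width $K_0\rho_2$.

By (H2) and (H3), $\Pi_0$ multiplies $|\zeta^u|$ by at least $4$. So $\Pi_0(\cdot,v_j)$ preserves the sign of $\zeta^u$ and at least doubles $|\zeta^u|$ whenever $|\zeta^u|\ge K_0\rho_2$.

Take a path of width $l\ge K_0\rho_2$. Choose a subpath in $Q_0$ whose ends have opposite signs of $\zeta^u$, each being an original end or a point on a side. Its image contains a path in $Q$ of width $\min\{2l,1\}$. After $n_0$ steps we have a path of width $1$.

A path of width $1$ crosses both strips, and the image of either crossing contains another path of width $1$. We can therefore continue through the word. The last path meets $\Gamma_e$. ∎

### 5.3. Proof of Theorem 5.1

The model is homogeneous of degree one in $(\Lambda,x)$. The instance in the theorem has recruitment rate $\Lambda/\rho_2$ and initial state $x_0/\rho_2$, which leaves $\mathcal R_1$ and $\mathcal R_2$ unchanged. We keep the present variables, so the term $A_T$ in (15) becomes $A_T/\rho_2$. Define

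$$L(x,u)=\frac{(1-u_1-u_2)I_{TH}}{d_*}+\frac{W_1}2u_1^2+\frac{W_2}2u_2^2\ \ge0 .$$

The last equation of (1) gives $0\le A_T\le\rho_2\Lambda/(\mu d_*)$, first on the periodic orbit through $x_0$ and then on every trajectory from $x_0$. Integrating that equation gives

$$\Big|J(u)-\int_0^TL(x_u,u)\,dt\Big|\le K_1 .\tag{18}$$

Since $u_1+u_2\le0.95$, we have $L\ge L_0:=c_0/(20d_*)$ wherever $I_{TH}\ge c_0$.

**Step 1: a competitor.** Let $u$ follow a word. Apply Lemma 5.3 with $v_j=u(t_j+\cdot)$, and call the resulting points $\tilde\zeta_j$. Define $\tilde u$ by using $u^\vartheta$ up to $\tilde\zeta_0$, then $v_j$ from $\tilde\zeta_j$ to $\tilde\zeta_{j+1}$, and zero after $\tilde\zeta_n$. This control follows the same word.

Let $e_j$ be the larger of $|\zeta_j^u-\tilde\zeta_j^u|$ and $|\zeta_j^s-\tilde\zeta_j^s|$. Both sequences are generated by the same maps. So (H2), with constant $\frac12$, gives

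$$e_j\le\tfrac12\max\{e_{j-1},e_{j+1}\}\qquad(0<j<n).$$

As $e_j\le2$, it follows that $e_j\le2^{1-\min\{j,n-j\}}$ and $\sum_je_j\le8$.

For a fixed control $v_j$, the integral of $L$ over one passage is a uniformly Lipschitz function of the starting point. The total integrals over the $n$ passages therefore differ by at most $K$. The part before $\tilde\zeta_0$ contributes at most $K$. So does the entire future after $\tilde\zeta_n$, by (H4) and Lemma 4.3. Using (18) and $L\ge0$, we obtain

$$J(\tilde u)\le\int_0^{t_n}L(x_u,u)\,dt+K_2,\tag{19}$$

where $K_2$ does not depend on the word or its length.

**Step 2: a cost barrier.** Fix $T_*$ with $L_0T_*>K_1+K_2$. By Lemma 5.2, there is $\varrho_1>0$ such that, for small $\rho_2$, every controlled trajectory starting within $\varrho_1$ of $\Gamma_0\cup\Gamma_1$ has $I_{TH}\ge c_0$ for a time $T_*$. We now fix $\rho_2>0$, small enough for this and all earlier requirements.

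Suppose that $u$ follows a word, that $t_n+T_*\le T$, and that $\zeta_n$ is within $\varrho_1$ of $\Gamma_0\cup\Gamma_1$. Then (18) and (19) give

$$J(u)\ge\int_0^{t_n}L(x_u,u)\,dt+L_0T_*-K_1>J(\tilde u).\tag{20}$$

**Step 3: constrained minimizers.** Let $\sigma_-$ and $\sigma_+$ be positive lower and upper bounds for all passage times, and put

$$n=\left\lfloor\frac{T-T_*-kT_\gamma-1}{\sigma_+}\right\rfloor .$$

For large $T$ we have $n\ge n_0$. Every control following a word of length $n$ then satisfies $t_n+T_*\le T$.

For each such word, the set of controls that follow it is nonempty by Lemma 5.3. The functional $J$ attains its minimum on this set, by the usual direct argument [5]. Indeed, since (16) is affine in $u$, a minimizing sequence has a subsequence whose controls converge weakly and whose trajectories converge uniformly to the trajectory of the limit. The crossings converge and the sets $Q_0,Q_1,Q^*$ are closed, so the limit follows the word. Convexity in $u$ gives lower semicontinuity of $J$. Let $u^*$ be a minimizer.

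**Step 4: the constraints are inactive.** By (20), the point $\zeta_n$ of $u^*$ is at distance at least $\varrho_1$ from $\Gamma_0\cup\Gamma_1$. All its crossing points satisfy $|\zeta_j^s|<3/4$. For $j<n$, the point $\zeta_j$ is at a uniform distance from the sides of $Q_{i_j}$, because its image lies in $Q$ while the sides are mapped into $|\zeta^u|>3/2$.

Near $Q$, all admissible velocities are uniformly transverse to $\Sigma$. If $d(u,u^*)\le\varrho$, then $x_u$ therefore crosses $\Sigma$ at times within $K\varrho$ of each $t_j$, and at points within $K\varrho$ of each $\zeta_j$. For small $\varrho$, induction on $j$ shows that these are the crossings in the recursion for $u$. So $u$ follows the same word, and $J(u)\ge J(u^*)$. The required smallness of $\varrho$ depends on neither $T$ nor the word.

Thus $u^*$ is a $\varrho$-local minimizer, and minimizers for different words are more than $\varrho$ apart. In the rescaled instance, the radius is $\varrho/\rho_2$.

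**Step 5: counting and costs.** There are $2^{n-n_0}$ words, and each minimizer has $J\ge L_0\sigma_-n-K_1$. Since $n=T/\sigma_++O(1)$, this proves (b).

For (a), apply Lemma 5.3 to the word consisting of $n_0$ zeros, with all $v_j=0$, and use the zero control afterwards. This control does not depend on $T$, and its trajectory enters $\mathcal T$. By Lemma 4.3, $\int_0^\infty L\,dt<\infty$ along it. Now (18) gives (a). ∎

**Remark 3.** The proof uses only that the control cost is continuous, convex, nonnegative and zero at $u=0$. So Theorem 5.1 also holds for the linear cost $W_1u_1+W_2u_2$, a variant proposed for study in [21].

## 6. Final comments and future work

By Theorem 4.2, the local stability result for the full model in [21] cannot be made global by requiring smaller reproduction numbers. By Theorem 5.1, even a proof of strong local optimality, in a neighborhood whose size is independent of $T$, does not bound the ratio of an extremal's cost to the optimum uniformly in $T$. Positive results of either kind need further hypotheses.

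The examples are extreme. Untreated HIV progresses quickly, AIDS is highly infectious, treatment almost stops transmission, and $\rho_2$ is small. We give no numerical values for the small parameters, and we do not decide whether the extremals computed in [21] are optimal for the data used there. Our horseshoes are of saddle type, and we do not prove that the local minimizers are strict.

It remains to determine whether the model has chaotic attractors, and whether several local minimizers occur for parameters fitted to data.
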